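# Eliciting a Quantile When the Family of Distributions Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thomson characterized the payment schemes that elicit the $r$-quantile of every density. We ask which smaller families of densities already force his form. For families made of translates of smooth densities, and schemes satisfying a weighted integrability condition, a completeness condition is shown to be sufficient. Under uniform bounds on the densities it is also necessary. Convexity of the family is not assumed, nor is any regularity of the scheme in the report. As an application, Thomson's form is forced, on the interval of quantiles concerned, by any nonempty connected open set of parameters in each of three models: mixtures of two unit-variance normals with fixed unequal weights, Student distributions when $r\ne 1/2$, and skew-normal distributions. In these models the scheme is only assumed to have finite expectations.

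## Introduction

A center wishes to learn the $r$-quantile, $0<r<1$, of an uncertain output $y$ whose density is known to a risk-neutral manager. The manager announces $x$ and is later paid $H(x,y)$. The scheme $H$ is *truthful* on a family of densities if, for each member, announcing its $r$-quantile maximizes the expected payment. It is *strictly truthful* if no other answer does as well.

Thomson [16] proved that the schemes truthful for all densities are, up to null sets and a change of notation,

$$H(x,y)=B(y)-\big(1\{y\le x\}-r\big)\big(g(x)-g(y)\big),\qquad g\ \text{non-decreasing}.\tag{1}$$

In comment 6 of his Part II he observed that prior knowledge of the density can enlarge this class, and illustrated the point with the uniform distributions on $[0,t]$. This raises the question of when such knowledge gives the center additional schemes.

Later treatments of (1) include Saerens [13], Gneiting [6], Schervish, Kadane and Seidenfeld [14], and Grant and Gneiting [7]. They derive necessity from truthfulness on large nonparametric classes, such as all compactly supported distributions or all distributions with a mean. The general method of Osband [12], as developed in [5] and [15], works with convex classes. Its pointwise conclusions in [5] also require members that approximate every point mass. The role of convexity is stressed in [4, Remark 5].

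We show that both requirements can be dispensed with.

* Part I treats families of translates of continuously differentiable densities, and schemes integrable against given weights. If the family is *complete*, in a sense defined below, every truthful scheme has the form (1). For families satisfying uniform bounds, completeness is also necessary (Proposition 1).
* Part II shows that arbitrarily small open pieces of three standard models force (1), for all schemes with finite expectations (Proposition 2). One of these models has two parameters. No family of square-integrable densities indexed by the quantile alone has this property.

For example, suppose that a scheme elicits the 0.99-quantile of the Student distributions whose location, scale and degrees of freedom are within $10^{-6}$ of given values. On the corresponding interval of answers it must have the form (1). It therefore elicits the 0.99-quantile of every density whose quantile lies in that interval and for which the expected payments exist. To our knowledge, the necessity of (1) was not previously known for any such parametric family.

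## I. Characterization of the elicitation schemes

Output is a real number, and answers belong to an open interval $J$. Write $H^x=H(x,\cdot)$ and $\langle h,k\rangle=\int hk\,dy$. A real subscript denotes translation, $k_s(y)=k(y-s)$. Put
$$V(y)=1\{y\le0\}-r,\qquad\text{so that}\qquad V_x(y)=1\{y\le x\}-r .$$
A *test function* is a smooth function with compact support.

We say that $H$ *has the form* (1) *on* an open interval $I\subset J$ if there are a measurable $B$ and a non-decreasing $g:I\to\mathbb R$, extended by zero outside $I$, such that for every $x\in I$ equation (1) holds for almost every $y$.

**Weights.** Fix positive, continuous, integrable functions $v_1,v_2,\dots$ on $\mathbb R$. Assume that for each $n$ there are $\delta_n>0$ and $C_n$ such that
$$v_{n+1}(y+s)\le C_n v_n(y)\qquad\text{for all }y\text{ and all }|s|\le\delta_n.\tag{2}$$
One may take, for instance, all the $v_n$ equal to $(1+|y|)^{-2}$, or $v_n=e^{-n|y|}$.

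Let $\|h\|_n=\int|h|v_n$, and let $\mathcal H$ be the increasing union of the spaces $L^1(v_n)$. Let $\mathcal D$ be the space of $C^1$ functions $k$ such that $(|k|+|k'|)/v_n\to0$ at infinity for every $n$.

**Families.** Let $\mathcal S$ be any nonempty set of densities $f$ with $f(0)>0$ and with distribution function satisfying $F(0)=r$. The center knows that the density belongs to
$$\mathcal F=\{f_\theta: f\in\mathcal S,\ \theta\in J\},$$
and we assume $\mathcal F\subset\mathcal D$. The $r$-quantile of $f_\theta$ is $\theta$.

The family is *uniform* if its members are $C^2$, if $\inf_{f\in\mathcal S}f(0)>0$, and if for each $n$ the ratio $(|f_\theta|+|f_\theta'|+|f_\theta''|)/v_n$ is bounded independently of $f$, $\theta$ and $y$. Uniformity is used in Step 7 only.

**Schemes.** In this part a scheme is any $H$ such that $H^x\in\mathcal H$ for each $x\in J$. Nothing is assumed about the dependence on $x$, not even measurability or local boundedness. Truthfulness reads
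$$\langle H^x,f_\theta\rangle\le\langle H^\theta,f_\theta\rangle=:W_f(\theta)\qquad(x,\theta\in J,\ f\in\mathcal S).$$

**Completeness.** A *linear form* will mean a map on $\mathcal D$ of the type
$$u(k)=\langle a,k\rangle+\langle b,k'\rangle,\qquad a,b\in\mathcal H .$$
It is a *relation at* $\theta$ if $u(f_\theta)=0$ for all $f\in\mathcal S$. The multiples of $\langle V_\theta,\cdot\rangle$ are the *trivial* relations at $\theta$. The family is *complete* if, at each $\theta\in J$, every relation is trivial.

Three elementary facts will be needed. Let $E_n$ be the separable Banach space of continuous $k$ with $k/v_n\to0$ at infinity, normed by $\sup|k|/v_n$. Its dual consists of the signed Radon measures $m$ with $\int v_n\,d|m|<\infty$, and contains $L^1(v_n)$ isometrically.

(i) *A linear form is determined by its values on test functions.* This follows by cutting off and mollifying $k$. In particular, a relation at $\theta$ is trivial if it vanishes on all test functions $k$ with $\langle V_\theta,k\rangle=0$.

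(ii) *For $f\in\mathcal S$, the map $\theta\mapsto f_\theta$ is $C^1$ from $J$ into every $E_n$, with derivative $-f_\theta'$.* By (2), $(|f_{\theta+s}|+|f'_{\theta+s}|)/v_n$ tends to zero at infinity uniformly in $|s|\le\delta_n$. On compact sets, $f$ and $f'$ are uniformly continuous. Hence $f_\theta$ and $f_\theta'$ depend continuously on $\theta$ in $E_n$, and the claim follows.

(iii) *Every $m\in E_n^*$ is a linear form.* With $\delta=\delta_n$,
$$k(y)=\frac1\delta\int_0^\delta\big[k(y+t)-(\delta-t)k'(y+t)\big]\,dt .$$
Integration against $m$ gives a representation in which $|a(y)|$ and $|b(y)|$ are at most a constant times $|m|([y-\delta,y])$. By (2), this function belongs to $L^1(v_{n+1})$.

**Step 1.** *a) A scheme having the form (1) on $J$ is truthful. It is strictly truthful if and only if $g$ is strictly increasing.*

*b) If $H$ has the form (1) near each point of an open interval $I$, it has that form on $I$.*

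*Proof:* Equation (1) says that $H^x+V_x\,(g(x)-g(\cdot))$ does not depend on $x$, up to null sets. Equivalently, for all $\theta,x\in I$,
$$H^\theta-H^x=(V_x-V_\theta)\big(g(x)-g(\cdot)\big)+\big(g(x)-g(\theta)\big)V_\theta\quad\text{a.e.}\tag{3}$$
Since $\langle V_\theta,f_\theta\rangle=0$, this gives the oriented integral
$$\langle H^\theta-H^x,f_\theta\rangle=\int_0^{x-\theta}\big[g(x)-g(\theta+t)\big]f(t)\,dt,\tag{4}$$
from which a) follows.

By (3), $H^\theta-H^x$ equals $(1-r)(g(x)-g(\theta))$ to the left of both $\theta$ and $x$. So $H$ determines the increments of $g$, and the local functions in b) can be patched, after adding constants, into one non-decreasing $g$ on $I$. The class of $H^x+V_x(g(x)-g(\cdot))$ modulo null sets is then locally constant in $x$, and hence constant. This proves Step 1.

When $g$ is non-decreasing, the first term on the right of (3) is non-negative. Using this also with $\theta$ and $x$ exchanged, we record that
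$$\gamma V_\theta\le H^\theta-H^x\le\gamma V_x\quad\text{a.e.},\qquad\text{where }\gamma=g(x)-g(\theta).\tag{5}$$

In Steps 2 to 6, $\mathcal F$ is complete and $H$ is truthful on $\mathcal F$. The letter $I$ denotes an open interval with compact closure in $J$.

**Step 2.** *Let $x_j\to x\in J$ and $\|H^{x_j}\|_n\le M$. Then a subsequence of $H^{x_j}$ converges weak-star in $E_n^*$ to $H^x+cV_x$ for some real $c$, and $\|H^x+cV_x\|_n\le M$.*

*Proof:* A subsequence has a weak-star limit $m$ of norm at most $M$. For $f\in\mathcal S$, truthfulness gives
$$\langle H^{x_j},f_x\rangle\le\langle H^x,f_x\rangle\qquad\text{and}\qquad\langle H^{x_j},f_{x_j}\rangle\ge\langle H^x,f_{x_j}\rangle .$$
By (ii) we may pass to the limit in both, and obtain $m(f_x)=\langle H^x,f_x\rangle$. By (iii), $m-H^x$ is a relation at $x$. It is therefore a multiple of $V_x$. This proves Step 2.

Given $I$, fix $f\in\mathcal S$ and points $\theta_-<\inf I$ and $\theta_+>\sup I$ of $J$. Call $h\in\mathcal H$ *capped* if
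$$\langle h,f_{\theta_-}\rangle\le W_f(\theta_-)\qquad\text{and}\qquad\langle h,f_{\theta_+}\rangle\le W_f(\theta_+).$$
Every $H^x$ is capped. So are the limits in Step 2, and so is any element of $\mathcal H$ lying below a capped function.

**Step 3.** *There is a constant $C(I,n,M)$ with the following property. If $\|h\|_n\le M$, $x\in I$, and $h+cV_x$ is capped, then $|c|\le C(I,n,M)$.*

*Proof:* Since $f(0)>0$, there is $\eta>0$ such that $\langle V_x,f_{\theta_-}\rangle\ge\eta$ and $\langle V_x,f_{\theta_+}\rangle\le-\eta$ for all $x\in I$. For both signs,
$$c\,\langle V_x,f_{\theta_\pm}\rangle\le|W_f(\theta_\pm)|+M\sup(f_{\theta_\pm}/v_n).$$
One of these inequalities bounds $c$ from above, and the other from below. This proves Step 3.

For Steps 4 and 5, suppose that $\|H^x\|_n\le M$ for all $x\in I$. Choose a test function $k^0$ supported to the left of $I$, with integral $1/(1-r)$. Then $\langle V_x,k^0\rangle=1$ on $I$. Define, for $x\in I$,
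$$g(x)=-\langle H^x,k^0\rangle,\qquad G^x=H^x+g(x)V_x .$$

**Step 4.** *The map $x\mapsto G^x$ is bounded and weak-star continuous in $E_n^*$. The function $g$ is bounded and Lebesgue measurable.*

*Proof:* The two bounds are immediate. Let $x_j\to x$ in $I$. By Step 2, every subsequence has a further subsequence along which $H^{x_j}\to H^x+cV_x$ for some $c$. Along it, $g(x_j)\to g(x)-c$, and so $G^{x_j}\to G^x$. This gives the continuity.

Fix $f\in\mathcal S$. On $I$, the function $W_f$ is the maximum of the functions $\theta\mapsto\langle H^x,f_\theta\rangle$, $x\in I$. By (ii) these have a common Lipschitz constant, so $W_f$ is Lipschitz on $I$. The function of index $x$ touches $W_f$ from below at $\theta=x$. Consequently, wherever $W_f$ is differentiable,
$$W_f'(x)=-\langle H^x,f_x'\rangle=-\langle G^x,f_x'\rangle+g(x)f(0).\tag{6}$$
Here we used $\langle V_x,f_x'\rangle=f(0)$. The term $\langle G^x,f_x'\rangle$ is continuous in $x$, and $f(0)>0$. Thus $g$ agrees almost everywhere with a measurable function. This proves Step 4.

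**Step 5.** *If $\|H^x\|_n\le M$ on $I$, then $H$ has the form (1) on $I$.*

*Proof:* a) Fix $\theta\in I$ and a test function $\rho$ supported in $I\cap[\theta-\delta_n,\theta+\delta_n]$. For $x$ in this set, put $T^x(y)=H(x,y+x-\theta)$. By (2), $\|T^x\|_{n+1}\le C_nM$. For a test function $k$, the quantity
$$\langle T^x,k\rangle=\langle G^x,k_{x-\theta}\rangle-g(x)\langle V_\theta,k\rangle$$
is measurable in $x$ by Step 4. The space $L^1(v_{n+1})$ is separable, and its norm is a supremum over countably many test functions. Hence $x\mapsto T^x$ is Bochner measurable, and we may define
$$a=\int\rho'(x)T^x\,dx,\qquad b=-\int\rho(x)T^x\,dx$$
in $L^1(v_{n+1})$. Let $u$ be the corresponding linear form. By (6), for every $f\in\mathcal S$,
$$u(f_\theta)=\int\big[\rho'(x)\langle H^x,f_x\rangle-\rho(x)\langle H^x,f_x'\rangle\big]dx=\int(\rho W_f)'\,dx=0 .$$
Completeness now gives $u(k_\theta)=0$ for every test function $k$ with $\langle V,k\rangle=0$. In other words,
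$$\int_I\big\langle H^x,\partial_x\Psi(x,\cdot)\big\rangle\,dx=0\tag{7}$$
when $\Psi(x,y)=\rho(x)k(y-x)$. By a partition of unity, $\rho$ may be any test function on $I$.

b) We claim that (7) holds for every test function $\Psi$ on $I\times\mathbb R$ such that $\langle V_x,\Psi(x,\cdot)\rangle=0$ for all $x$.

The function $(x,t)\mapsto\Psi(x,x+t)$ is a $C^1$ limit of finite sums of products $\rho(x)k(t)$ of test functions, with supports in a fixed compact subset of $I\times\mathbb R$. Take a test function $k^*$ with $\langle V,k^*\rangle=1$, and replace each $k$ by $k-\langle V,k\rangle k^*$. By the condition on $\Psi$, the limit is unchanged. Part a) applies to each modified product, and the bound on $\|H^x\|_n$ allows passage to the limit.

c) Let $\rho$ be a test function on $I$ and $k$ any test function. Apply b) to
$$\Psi(x,y)=\rho(x)\big[k(y)-\langle V_x,k\rangle k^0(y)\big].$$
The derivative of $x\mapsto\langle V_x,k\rangle$ is $k(x)$, so (7) becomes
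$$\int_I\big[\rho'(x)\langle G^x,k\rangle+\rho(x)g(x)k(x)\big]dx=0 .$$
The continuous function $x\mapsto\langle G^x,k\rangle$ is therefore a primitive of $gk$. As $k$ is arbitrary,
$$G^x-G^\theta=(V_x-V_\theta)\,g(\cdot)\quad\text{a.e., for all }\theta,x\in I .$$
This is (3). It remains to show that $g$ is non-decreasing.

d) Formula (4) used only (3), and by truthfulness its right side is non-negative. Replace $(\theta,x)$ by $(\theta+s,x+s)$ and average over $s$ with a smooth non-negative mollifier. The inequality then holds for the mollified function $\bar g$ on a slightly smaller interval. Dividing by $(x-\theta)^2$ and letting $x\to\theta$ gives $\bar g'(\theta)f(0)/2\ge0$.

It follows that $g$ agrees almost everywhere with a non-decreasing function $\tilde g$. Now fix $x$, divide (4) by $|x-\theta|$, and let $\theta$ tend to $x$ from either side. The result is
$$\tilde g(x-)\le g(x)\le\tilde g(x+)\qquad\text{for every }x\in I .$$
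So $g$ itself is non-decreasing. This proves Step 5.

**Step 6.** *Without any assumption of boundedness, $H$ has the form (1) on $J$.*

*Proof:* Let $K$ be the set of points of $J$ having no neighborhood on which $H$ has the form (1). It is closed in $J$. By Step 1 b), it is enough to show that $K$ is empty. Suppose it is not.

The set $K$ is the union of the countably many sets $\{x\in K:\|H^x\|_n\le M\}$, with $n$ and $M$ integers. By Baire's theorem, one of them is dense in $K\cap I$ for some interval $I$ that meets $K$. Fix these $n$, $M$ and $I$. We show that $\|H^x\|_n$ is bounded on the whole of $I$.

a) Let $x\in K\cap I$. By Step 2, some $h=H^x+cV_x$ satisfies $\|h\|_n\le M$. Since $h-cV_x=H^x$ is capped, Step 3 bounds $c$. Hence $\|H^x\|_n\le M_1$ on $K\cap I$, for a constant $M_1$.

b) Let $x\in I\setminus K$. The component of $I\setminus K$ containing $x$ has an endpoint $e\in K\cap I$. By Step 1 b), $H$ has the form (1) on this component. Take $x_j\to e$ within it and put $\gamma_j=g(x)-g(x_j)$. By (5),
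$$\gamma_jV_{x_j}\le H^{x_j}-H^x\le\gamma_jV_x .\tag{8}$$

Choose $n'$ with $\|H^x\|_{n'}<\infty$. The left inequality shows that $H^x+\gamma_jV_{x_j}$ is capped, so the sequence $\gamma_j$ is bounded by Step 3. By (8), $\|H^{x_j}\|_{n'}$ is bounded as well. These bounds may depend on $x$; they serve only to extract limits. By Step 2, along a subsequence,
$$\gamma_j\to\gamma,\qquad H^{x_j}\to m=H^e+cV_e,\qquad\gamma V_e\le m-H^x\le\gamma V_x .$$

The function $m$ is capped, and $\|H^e\|_n\le M_1$. Step 3 gives $|c|\le C(I,n,M_1)$, so $\|m\|_n\le M_2$ with $M_2$ independent of $x$. Next, $m-\gamma V_x\le H^x$, so $m-\gamma V_x$ is capped and $|\gamma|\le C(I,n,M_2)$. Finally $|m-H^x|\le|\gamma|$, which bounds $\|H^x\|_n$ independently of $x$.

Step 5 now applies to $I$. This contradicts $K\cap I\neq\emptyset$, and proves Step 6.

**Step 7.** *If $\mathcal F$ is uniform and not complete, some strictly truthful scheme does not have the form (1).*

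*Proof:* After moving the origin, there is a non-trivial relation $u$ at $0\in J$, given by $a,b\in L^1(v_n)$. Its formula defines $u(k)$ whenever $|k|+|k'|=O(v_n)$. Take $0<\delta\le\delta_n$ with $[-\delta,\delta]\subset J$, and a test function $\rho$ on $(-\delta,\delta)$ with $\rho(0)=1$. For a constant $L$ to be chosen, set
$$H^x=\rho(x)\,b_x+\int_{-\infty}^x\big[\rho(s)a_s-\rho'(s)b_s\big]ds-L\int_0^xV_s\,ds .$$
By (2), $H^x\in L^1(v_{n+1})$. For $k\in\mathcal D$, differentiation under the integral sign gives
$$\frac{d}{dx}\langle H^x,k\rangle=\rho(x)\,u(k_{-x})-L\langle V_x,k\rangle.\tag{9}$$
For $k=f_\theta$, the right side is $\rho(x)u(f_{\theta-x})-L\,[F(x-\theta)-r]$.

By uniformity and (2), $u(f_{\theta-x})$ is bounded over $f\in\mathcal S$, $\theta\in J$ and $|x|\le\delta$. For $|t|\le\delta$, uniformity gives $|f_t-f|+|f_t'-f'|\le C|t|v_n$, while $u(f)=0$. Moreover $f(0)$ is bounded away from zero and $f'$ is uniformly bounded near $0$. Hence there are positive constants $C'$ and $c'$, independent of $f$, $\theta$ and $x$, such that
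$$|\rho(x)u(f_{\theta-x})|\le C'\min(1,|x-\theta|),\qquad|F(x-\theta)-r|\ge c'\min(1,|x-\theta|).$$
If $L>C'/c'$, the expected payment increases strictly for $x<\theta$ and decreases strictly for $x>\theta$. So $H$ is strictly truthful.

Suppose that $H$ had the form (1). Pair (3) with a test function of nonzero integral supported to the left of $-\delta$. By (9), $g$ is then continuous at $0$. For any test function $k$ with $\langle V,k\rangle=0$, (3) yields
$$\langle H^0-H^x,k\rangle=\int_0^x[g(x)-g(y)]k(y)\,dy=o(x).$$
Comparison with (9) at $x=0$ gives $u(k)=0$. By (i), $u$ is trivial, a contradiction. This proves Step 7.

Steps 1, 6 and 7 yield the first result.

**Proposition 1.** *Let the weights satisfy (2), and let $\mathcal F=\{f_\theta:f\in\mathcal S,\ \theta\in J\}\subset\mathcal D$, with $F(0)=r$ and $f(0)>0$ for each $f\in\mathcal S$. Consider the schemes such that $H(x,\cdot)\in\mathcal H$ for each $x\in J$.*

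*a) If $\mathcal F$ is complete, such a scheme is truthful on $\mathcal F$ if and only if it has the form (1) on $J$. It is strictly truthful if and only if, in addition, $g$ is strictly increasing.*

*b) If $\mathcal F$ is uniform, completeness is necessary as well as sufficient for all such truthful schemes to have the form (1).*

**Remark.** In Thomson's notation, $H$ equals $A_1(x)+B_1(y)$ for $y\le x$ and $A_2(x)+B_2(y)$ for $y>x$. The correspondence is
$$A_1=-(1-r)g,\quad A_2=rg,\quad B_1=B+(1-r)g,\quad B_2=B-rg .$$
Step 1 a) is his. His proof of necessity concentrates probability on sets chosen according to $H$, which is not possible inside a prescribed family.

Turning a first-order condition into a multiple of $V_x$ is the idea of Osband [12]. The envelope formula (6) is of the kind used by Holmström [9] to extend the uniqueness of Groves' schemes to restricted domains; see also [11]. Our notion of completeness adapts that of Lehmann and Scheffé [10], and Step 6 follows the classical pattern of Baire category arguments.

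## II. Properties of particular families

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $z=\Phi^{-1}(r)$.

In 1), 3) and 4), the parameters of a model range over a nonempty connected open set $\Theta$. We take the $r$-quantile $\theta$ as one coordinate, and the parameters of the density translated to have quantile $0$ as the others. The quantiles then fill an open interval $J$. The scheme $H$ is truthful on the family, and each $H^x$, $x\in J$, is integrable against each member. Nothing else is assumed.

By Step 1 b), it suffices to obtain the form (1) near each $\theta_0\in J$. For this we select a box $J_0\times U\subset\Theta$ with $\theta_0\in J_0$. We then find weights for which every $H^x$ lies in $\mathcal H$ and the subfamily indexed by the box is complete.

One uniqueness fact is used twice.

(U) *Let $u$ be given by $a$ and $b$, and let $\chi$ be a normal density with $\int(|a|+|b|)\chi e^{\eta|y|}dy<\infty$ for some $\eta>0$. If $\xi\mapsto u(e^{\xi y}\chi)$ vanishes with all its derivatives at $0$, then $u=0$.*

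Indeed, this function is holomorphic for $|\mathrm{Re}\,\xi|<\eta$, so it vanishes on the imaginary axis. For a test function $k$, Fourier inversion of $k/\chi$ and Fubini's theorem give $u(k)=0$.

### 1) Case of normal mixtures

Fix $p\in(0,1)$ with $p\ne1/2$, and consider the densities $p\varphi_{\mu_1}+(1-p)\varphi_{\mu_2}$. With $\zeta(t)=-\Phi^{-1}(r+t)$, the members having quantile $\theta$ are given by
$$\mu_1=\theta+\zeta((1-p)w),\qquad\mu_2=\theta+\zeta(-pw).$$
We use $(\theta,w)$ as coordinates.

Take a member with quantile $\theta_0$. Its small translates belong to the family. So every $H^x$ is integrable against $\varphi_{\mu^-}$ and $\varphi_{\mu^+}$, for some $\mu^-$ below and some $\mu^+$ above both of its means.

Let $\mu_n^-$ increase strictly from $\mu^-$, and $\mu_n^+$ decrease strictly from $\mu^+$, toward the endpoints of an open interval $\Lambda$ that still contains both means. The weights $v_n=\varphi_{\mu_n^-}+\varphi_{\mu_n^+}$ satisfy (2). Every $H^x$ lies in $\mathcal H$, and $\varphi_\mu\in\mathcal D$ for $\mu\in\Lambda$. Choose the box so small that all its means lie in $\Lambda$.

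Let $u$ be a relation at $\theta\in J_0$. The function $\psi(t)=u(\varphi_{\theta+\zeta(t)})$ is real-analytic on the interval $\{t:\theta+\zeta(t)\in\Lambda\}$. For $w\in U$ this interval contains $(1-p)w$ and $-pw$, and so it contains $0$. We have
$$p\,\psi((1-p)w)+(1-p)\,\psi(-pw)=0$$
for $w\in U$, and therefore, by analytic continuation, for $w$ near $0$.

In this identity the $j$-th Taylor coefficient of $\psi$ is multiplied by $p(1-p)^j+(1-p)(-p)^j$. Because $p\neq1/2$, this factor vanishes only for $j=1$. Thus $\psi(t)=ct$, that is,
$$u(\varphi_\mu)=c\,[\Phi(\theta-\mu)-r]=c\,\langle V_\theta,\varphi_\mu\rangle\qquad(\mu\in\Lambda).$$
By (U), $u=c\langle V_\theta,\cdot\rangle$. The subfamily is complete.

### 2) Case of location-scale families that approach the normal law

The following lemma uses the first Cornish–Fisher correction [3] to the quantile of a nearly normal law. Let $\Omega(t)$ be either $(1+|t|)^{-N}$ with $N>1$, or $e^{-t^2/8}$.

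**Lemma.** *Let $f^\varepsilon$ be $C^1$ densities with $r$-quantiles $q_\varepsilon$. Suppose that, as $\varepsilon\downarrow0$,*
$$f^\varepsilon=\varphi+\varepsilon\big(c\,\varphi^{(j)}+c'\varphi''\big)+o(\varepsilon)\tag{10}$$
*in the norm $\sup(|k|+|k'|)/\Omega$. Here $c\ne0$, and either $j=3$, or $j=4$ and $r\ne1/2$.*

*Let $u$ be a linear form with $\int(|a|+|b|)\,\Omega((y-\theta)/\sigma^*)\,dy<\infty$ for some $\sigma^*>0$. If $u$ annihilates the functions $y\mapsto f^\varepsilon((y-\theta)/\sigma+q_\varepsilon)$ for all sufficiently small $\varepsilon$ and $\sigma$, then $u$ is a multiple of $\langle V_\theta,\cdot\rangle$.*

*Proof:* Write $t=(y-\theta)/\sigma$, with $\sigma<\sigma^*$ small. The integrability assumption justifies the limits and differentiations below.

Integrating (10) and solving for the quantile gives
$$q_\varepsilon=z-\varepsilon\,\frac{c\,\varphi^{(j-1)}(z)+c'\varphi'(z)}{\varphi(z)}+o(\varepsilon).$$
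It follows that
$$f^\varepsilon(t+q_\varepsilon)=\big[1+\varepsilon\,(cP_j(t)+c'P_2(t))\big]\varphi(t+z)+R_\varepsilon(y),\tag{11}$$
where, for fixed $\sigma$, $|R_\varepsilon|+|R_\varepsilon'|\le o(\varepsilon)\,\Omega((y-\theta)/\sigma^*)$. The polynomials are defined by
$$P_i(t)\varphi(t+z)=\varphi^{(i)}(t+z)-\frac{\varphi^{(i-1)}(z)}{\varphi(z)}\,\varphi'(t+z),$$
and are explicitly
$$\begin{aligned}P_2&=t^2+zt-1,\\ P_3&=-t^3-3zt^2-(2z^2-2)t+2z,\\ P_4&=t^4+4zt^3+(6z^2-6)t^2+(3z^3-9z)t+3-3z^2 .\end{aligned}$$

Let $M_i(\sigma)$ be the value of $u$ on $y\mapsto t^i\varphi(t+z)$, and let a dot denote $\sigma\,d/d\sigma$. Differentiation gives
$$\dot M_i=M_{i+2}+zM_{i+1}-iM_i .\tag{12}$$
The term of order zero in (11) gives $M_0\equiv0$. Then (12) gives successively
$$M_2=-zM_1,\qquad M_3=\dot M_1+(1+z^2)M_1,\qquad M_4=-2z\dot M_1-(z^3+3z)M_1 .$$
By substitution, the values of $u$ on $P_i(t)\varphi(t+z)$ for $i=2,3,4$ are respectively
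$$0,\qquad-(\dot M_1-M_1),\qquad2z\,(\dot M_1-M_1).$$
When $j=4$ we have $z\neq0$. In both cases, therefore, the first-order term of (11) gives $\dot M_1=M_1$. So $M_1$ is proportional to $\sigma$.

For the form $\langle V_\theta,\cdot\rangle$ one has $M_0=0$ and $M_1=-\sigma\varphi(z)$. After subtracting a multiple of this form from $u$, we may assume $M_0=M_1=0$. By (12) all the $M_i$ vanish, and (U) gives $u=0$. This proves the lemma.

### 3) Case of Student distributions

Let $r\ne1/2$, and consider the Student densities with location $\mu$, scale $\sigma$ and $\nu$ degrees of freedom. Take a member with quantile $\theta_0$ and $\nu=\nu_0$. The family also has a member with some $\nu_1<\nu_0$. Put $v_n=(1+|y|)^{-\nu_1-1}$ for all $n$, so that every $H^x$ lies in $\mathcal H$. Choose the box within $\nu>\nu_1$, so that its members lie in $\mathcal D$.

Let $u$ be a relation at $\theta\in J_0$. Its value on a Student density is real-analytic in $(\mu,\sigma,\nu)$ for $\sigma>0$ and $\nu>\nu_1$. To see this, note that for complex parameters near such a point, the real part of $1+(y-\mu)^2/(\nu\sigma^2)$ is at least a positive constant times $1+y^2$. The density and its $y$-derivative are then holomorphic in the parameters and uniformly $O(v_1)$.

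By the implicit function theorem, the location giving quantile $\theta$ is analytic in $(\sigma,\nu)$. Since $u$ vanishes for $(\sigma,\nu)\in U$, it annihilates every Student density with quantile $\theta$ and $\nu>\nu_1$.

With $\varepsilon=1/\nu$, the standard Student density $f^\varepsilon$ is proportional to $e^{-\ell(\varepsilon,t)}$, where
$$\ell(\varepsilon,t)=(1+\varepsilon)\int_0^t\frac{s\,ds}{1+\varepsilon s^2}.$$
Every partial derivative of $\ell$ is polynomially bounded in $t$, uniformly in $\varepsilon\in[0,1]$. For $\varepsilon\le\varepsilon_0$ we have $e^{-\ell}\le(1+\varepsilon_0t^2)^{-1/(2\varepsilon_0)}$. Taking $\varepsilon_0$ small, we may thus apply Taylor's formula in $\varepsilon$, with remainder $O(\varepsilon^2)$ in the norm of the lemma for $N=\nu_1+1$.

Since $\partial_\varepsilon\ell(0,t)=t^2/2-t^4/4$, normalization gives
$$f^\varepsilon=\varphi+\tfrac{\varepsilon}{4}(t^4-2t^2-1)\varphi+O(\varepsilon^2)=\varphi+\varepsilon\big(\tfrac14\varphi^{(4)}+\varphi''\big)+O(\varepsilon^2).$$
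By the lemma, $u$ is trivial. The subfamily is complete.

### 4) Case of skew-normal distributions

These are the densities $(2/\sigma)\varphi(t)\Phi(\alpha t)$, with $t=(y-\mu)/\sigma$, of Azzalini [1]. As $\Theta$ is open, some member with quantile $\theta_0$ has parameters $\sigma_0$ and $\alpha_0\neq0$. Replacing $(x,y,r)$ by $(-x,-y,1-r)$ preserves the form (1), so we may assume $\alpha_0>0$.

The family also has a member with shape $\alpha_0$ and some scale $\sigma_1>\sigma_0$. Let $Q(y)=y^2$ for $y\ge0$, and $Q(y)=(1+\alpha_0^2)y^2$ for $y<0$. Put
$$v_n=e^{-\lambda_nQ/2},\qquad\sigma_1^{-2}<\lambda_1<\lambda_2<\cdots,\qquad\lambda=\lim\lambda_n<\sigma_0^{-2}.$$
These weights satisfy (2). The member with scale $\sigma_1$ dominates a positive multiple of $v_1$, so every $H^x$ lies in $\mathcal H$.

Consider the region
$$P=\big\{(\sigma,\alpha):\ \sigma,\alpha>0,\ \ \sigma^{-2}>\lambda,\ \ (1+\alpha^2)\sigma^{-2}>\lambda(1+\alpha_0^2)\big\}.$$
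It is open and connected. It contains $(\sigma_0,\alpha_0)$, and all pairs with $\alpha>0$ and $\sigma^2<1/(\lambda(1+\alpha_0^2))$. Its densities belong to $\mathcal D$. Choose the box with $U\subset P$.

For complex $w$ with $\mathrm{Re}\,w\le0$, the formula $\Phi(w)=e^{-w^2/2}\int_0^\infty e^{ws}\varphi(s)\,ds$ gives $|\Phi(w)|\le|e^{-w^2/2}|$. Apply this in the left tail, and apply it to $1-\Phi(w)=\Phi(-w)$ in the right tail. For complex parameters near a point of $\mathbb R\times P$, the density and its derivative are then uniformly $O(v_n)$ for each $n$. Analytic continuation, as in 3), shows that a relation $u$ at $\theta$ annihilates every skew-normal density with quantile $\theta$ and $(\sigma,\alpha)\in P$.

Let $Z$ and $Z'$ be independent standard normal variables. Put
$$X=|Z'|-\sqrt{2/\pi},\qquad s=(1-\tau^2\,\mathrm{Var}X)^{1/2}.$$
The variable $sZ+\tau X$ has mean $0$ and variance $1$. By the representation of Henze [8], it is skew-normal with shape $\tau/s$ and scale $(s^2+\tau^2)^{1/2}$. Its density is $E[s^{-1}\varphi((t-\tau X)/s)]$.

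Since $(t-\tau X)^2\ge t^2/2-\tau^2X^2$, each partial derivative of this density in $(\tau,t)$ is $O(e^{-t^2/8})$, uniformly for small $\tau$. Taylor's formula in $\tau$ therefore holds in the norm of the lemma. The coefficients can be read from the characteristic function, which is
$$e^{-\xi^2/2}\big(1+\kappa\tau^3(i\xi)^3/6+O(\tau^4)\big),\qquad\kappa=EX^3=\sqrt{2/\pi}\,(4/\pi-1)\neq0 .$$
This gives (10) with $\varepsilon=\tau^3$, $j=3$, $c=-\kappa/6$ and $c'=0$. The integrability assumption of the lemma holds for small $\sigma^*$. So $u$ is trivial, and the subfamily is complete.

Combining 1), 3) and 4) with Proposition 1 and Step 1, we obtain the second result.

**Proposition 2.** *Let the parameters range over a nonempty connected open set in one of the following models:*

*a) the mixtures $pN(\mu_1,1)+(1-p)N(\mu_2,1)$, with $p\in(0,1)$ fixed and $p\neq1/2$;*

*b) the Student distributions, with parameters $(\mu,\sigma,\nu)$, provided $r\ne1/2$;*

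*c) the skew-normal distributions, with parameters $(\mu,\sigma,\alpha)$.*

*Let $J$ be the interval of their $r$-quantiles. Let $H:J\times\mathbb R\to\mathbb R$ be such that each $H(x,\cdot)$ is integrable against each member. Then $H$ is truthful on the family if and only if it has the form (1) on $J$. It is strictly truthful if and only if, in addition, $g$ is strictly increasing.*

### 5) Shape restrictions and non-negative output

The logarithm of a mixture density in a) has second derivative at most $-1+(\mu_1-\mu_2)^2/4$. The mixtures with $|\mu_1-\mu_2|<2$ are therefore log-concave, and their quantiles cover $\mathbb R$. Consequently, knowing that the density is log-concave, or unimodal, gives the center no scheme outside (1).

The problem is unchanged when $x$ and $y$ are replaced by $e^x$ and $e^y$. For positive output and positive answers, Thomson's conclusion thus follows from truthfulness on a two-parameter family of lognormal mixtures. As in his proposition, the only other requirement is that the expected payments exist.

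### 6) Families that admit additional schemes

By (3), a scheme of the form (1) has differences $H^\theta-H^x$ equal to $(1-r)\gamma$ on a left half-line and to $-r\gamma$ on a right half-line, where $\gamma=g(x)-g(\theta)$. With this test, familiar schemes show the limits of Proposition 2.

*One parameter.* Let $f^{(\theta)}$, $\theta\in J$, be any square-integrable densities indexed by their $r$-quantile. The quadratic rule
$$H(x,y)=2f^{(x)}(y)-\int (f^{(x)})^2,$$
which goes back to Brier [2], is strictly truthful. If it had the form (1), integrability of the densities would force the two constants above to be equal. Then $\gamma=0$, contradicting strictness. So the number of parameters in a) cannot be reduced to one by such a family.

*Location and scale alone.* For the normal family, choose $\beta$ with $E(z-Z)_+=\beta E(Z-z)_+$. The asymmetric quadratic scheme $-(x-y)_+^2-\beta(y-x)_+^2$ is truthful, and its differences are unbounded. So c) fails when the shape is fixed at $\alpha=0$.

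*The median.* For $r=1/2$, the scheme $\varphi(y-x)$ is truthful on all Student densities, because a convolution of symmetric unimodal densities is largest at its center. For $p=r=1/2$, the scheme $-(x-y)^2$ is truthful on the mixtures. So neither proviso in Proposition 2 can simply be deleted.

### 7) Ordinary completeness is not enough

The term $\langle b,k'\rangle$ cannot be omitted from the definition of a relation. Take $v_n=(1+|y|)^{-2}$ and $J=(-1,1)$. Let $\mathcal S$ consist of the densities $\varphi_{-z}+k$, where $k$ is a test function with
$$\int k=\langle V,k\rangle=k(0)=0,\qquad|k|+|k'|+|k''|\le\varphi_{-z}/2 .$$
This family is uniform.

Suppose that $a\in\mathcal H$ has mean zero under every member with quantile $\theta$. As a distribution, $a$ is then a combination of $1$, $V_\theta$ and the point mass at $\theta$. The last coefficient is zero because $a$ is a function. The first is zero because $\langle a,\varphi_{\theta-z}\rangle=0$. Thus every relation with $b=0$ is trivial.

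However, by (iii), $k\mapsto k(0)-\varphi(z)\int k$ is a non-trivial relation at $0$. Step 7 therefore provides a strictly truthful scheme outside (1). In this example the center can exploit its knowledge of the height of the density at the quantile.

**Remark.** Step 5 relies on translations, or on changes of scale after taking logarithms. Families without such a structure, and the joint elicitation of several quantiles, are not covered by these results.
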